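# Divergence and summation of the low-temperature expansion of the thermal equilibrium measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inside the droplet, the thermal equilibrium measure of a Coulomb gas in dimension $d\ge2$ has an asymptotic expansion in powers of $\beta^{-1}$, due to Armstrong and Serfaty. We ask whether this series has a sum, and whether the sum is the measure. The series diverges factorially at almost every point when the potential $V$ is a polynomial with nonconstant, everywhere positive Laplacian. In the plane we find all polynomial potentials for which it converges on a set of positive measure. For smooth potentials with a regular, nondegenerate droplet, we sum it by a truncated Laplace transform of the solution of a wave equation with memory. For analytic potentials this solution is the analytic continuation of the Borel transform. In the bulk, the sum misses the measure by $\exp(-\sqrt\beta(D+o(1)))$, where $D$ is the distance to the free boundary in the metric $\Delta V|dx|^2$. We give an exact equivalent of this error, with a universal constant.

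**Résumé.** Le développement à basse température de la mesure d'équilibre thermique diverge presque partout pour les potentiels polynomiaux de laplacien non constant et strictement positif. Pour un potentiel lisse dont la goutte est régulière et non dégénérée, on le resomme à l'aide d'une équation des ondes avec mémoire, et l'on donne un équivalent de l'écart entre cette somme et la mesure.

## 1. Introduction

### 1.1. Setting of the problem

Consider particles in $\mathbb R^d$ confined by a potential $V$ and repelling each other through the kernel $\mathsf g(x)=-\log|x|$ if $d=2$, or $\mathsf g(x)=|x|^{2-d}$ if $d\ge3$. We write $-\Delta\mathsf g=\mathsf c_d\delta_0$. In the mean-field description at inverse temperature $\beta$, their density is the probability density $\mu_\beta$ minimizing

$$
\mathcal E_\beta(\mu)=\frac12\iint \mathsf g(x-y)\,d\mu(x)\,d\mu(y)+\int V\,d\mu+\frac1\beta\int\mu\log\mu. \tag{1.1}
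$$

This is the *thermal equilibrium measure*. Without the entropy term, the minimizer is the equilibrium measure $\mu_\infty$, whose support $\Sigma$ is the *droplet*. For a suitable constant $c_\infty$, the function

$$
\zeta:=\mathsf g*\mu_\infty+V-c_\infty \tag{1.2}
$$

is nonnegative and vanishes on $\Sigma$, and $\mu_\infty=\mathsf c_d^{-1}\Delta V\,\mathbf 1_\Sigma$. At positive temperature, $\mathsf g*\mu_\beta+V+\beta^{-1}\log\mu_\beta$ is constant, so that

$$
\Delta\log\mu_\beta=\beta(\mathsf c_d\mu_\beta-\Delta V). \tag{1.3}
$$

Armstrong and Serfaty [AS1] approximate $\mu_\beta$ inside $\Sigma$ by the iterates

$$
f_0=\frac{\Delta V}{\mathsf c_d},\qquad f_{k+1}=\frac{\Delta V}{\mathsf c_d}+\frac{\Delta\log f_k}{\beta\mathsf c_d}. \tag{1.4}
$$

For smooth $V$ this gives an expansion to every order,

$$
\mathsf c_d\mu_\beta\sim\Delta V+\frac1\beta\Delta\log\Delta V+\frac1{\beta^2}\Delta\Big(\frac{\Delta\log\Delta V}{\Delta V}\Big)+\cdots. \tag{1.5}
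$$

Their error bound is a power of $\beta^{-1}$ plus a boundary term $\exp(-c\log^2(\beta\operatorname{dist}(x,\partial\Sigma)^2))$. Estimates on $\mu_\beta$ enter the study of local laws and fluctuations of the gas [AS2, Se].

We ask what happens when all the terms are kept. Does (1.5) converge? If not, can it be summed? Its coefficients are local, whereas the droplet is determined globally, so what does the sum miss?

We have not found these questions treated in the literature. The bulk estimate of [AS1] is the most precise one known to us. The results of [Be] and [GP] compare the thermal and zero-temperature objects at leading order. A side remark in [AS1, Section 6], not used in the proofs there, asserts that $f_k$ converges to an exact solution of (1.3) when $V$ is smooth. Proposition 2.2 below shows that this can fail.

Borel summation of singular perturbations is well developed for ordinary differential equations [Ni]. It has also been studied for several classes of analytic partial differential equations [Ca, CT, LM]. These works do not treat an elliptic free boundary problem.

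Our starting point is that $\sqrt\beta$ is the Laplace variable dual to the time of a wave equation. For linear equations this idea is classical: see [CGT] for its use with finite propagation speed, and [LMS] for its role in Borel summation. Here the exponential nonlinearity becomes a convolution in time, which does not change the propagation speed.

### 1.2. Assumptions and results

We use the assumptions of [AS1], with smoothness near the droplet.

**(A1)** $V\in C^2(\mathbb R^d)$. If $d\ge3$, then $V\to+\infty$ at infinity and $e^{-\beta V/2}$ is integrable. If $d=2$, then $\tilde V:=V-\log|x|\to+\infty$ at infinity and $e^{-\beta\tilde V/2}+e^{-\beta\tilde V}|x|\log^2|x|$ is integrable on $\{|x|\ge1\}$.

**(A2)** $\Sigma$ has $C^{1,1}$ boundary, and $\zeta\ge\alpha\min(\operatorname{dist}(\cdot,\Sigma)^2,1)$ for some $\alpha>0$.

**(A3)** $V$ is smooth and $q:=\Delta V>0$ near the closure of a bounded open set $\Omega\supset\Sigma$.

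Besides (1.3), the only result we need from [AS1] is its Theorem 1, estimate (1.24). In our notation, it says that for large $\beta$

$$
|\log\mu_\beta+\beta\zeta|\le C\quad\text{in }\mathbb R^d. \tag{1.6}
$$

Set $L:=q^{-1}\Delta$ and $K:=L\log q$. By (1.3), the function $\phi=\log(\mathsf c_d\mu_\beta/q)$ solves

$$
\beta(e^\phi-1)-L\phi=K\quad\text{in }\Omega. \tag{1.7}
$$

With $\varepsilon=1/\beta$, this equation has a unique formal solution $\hat\phi=\sum_{k\ge1}\phi_k\varepsilon^k$, determined by

$$
\hat\phi=\log\big(1+\varepsilon(K+L\hat\phi)\big). \tag{1.8}
$$

Thus $\phi_1=K$ and $\phi_2=LK-K^2/2$, and the series (1.5) is $qe^{\hat\phi}$. The Borel transform of $\hat\phi$ with respect to $\sqrt\beta$ is

$$
\sum_{k\ge1}\phi_k(x)\frac{t^{2k-1}}{(2k-1)!}. \tag{1.9}
$$

Let $D(x)$ and $D_\Omega(x)$ be the distances from $x$ to $\partial\Sigma$ and to $\partial\Omega$ in the metric $q|dx|^2$. Fix $\delta>0$ such that $D+\delta<D_\Omega$ on $\Sigma$. Our first result involves three objects.

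The first is a wave equation, independent of $\beta$, in the set $\mathcal C:=\{(t,x):x\in\Omega,\ 0\le t<D_\Omega(x)\}$:

$$
\partial_t^2w-Lw+\sum_{n\ge2}\frac1{n!}\partial_t^2(w^{*n})=0,\qquad w(0,\cdot)=0,\quad\partial_tw(0,\cdot)=K. \tag{1.10}
$$

From now on, $*$ denotes convolution in time: $(f*g)(t,x)=\int_0^tf(t-s,x)g(s,x)\,ds$.

The second is the solution of the linear screening problem

$$
\Delta Y_\beta=\beta qY_\beta\ \text{ inside }\Sigma,\qquad Y_\beta=1\ \text{ on }\partial\Sigma. \tag{1.11}
$$

It satisfies $0<Y_\beta\le1$, and Varadhan's theorem [Va] gives

$$
-\beta^{-1/2}\log Y_\beta\to D\quad\text{uniformly on }\Sigma. \tag{1.12}
$$

The third is the one-dimensional edge profile, familiar from nonneutral plasmas [DO]. It is the increasing solution of

$$
U''=1-e^{-U},\qquad U(-\infty)=0,\qquad\lim_{s\to+\infty}(U'(s)-s)=0. \tag{1.13}
$$

We will see that $U(s)\sim Ae^s$ as $s\to-\infty$, where, $\gamma$ being Euler's constant,

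$$
A=\exp\left(-\gamma+\int_0^\infty e^{-u}\Big(\frac1{\sqrt{2(u-1+e^{-u})}}-\frac1u\Big)du\right)\approx0.66. \tag{1.14}
$$

**Theorem 1.** *Assume (A1)–(A3). Then (1.10) has a unique smooth solution $w$ in $\mathcal C$, and its Taylor series at $t=0$ is (1.9). As $\beta\to\infty$, uniformly for $x\in\Sigma$,*

$$
\log\frac{\mu_\beta(x)}{\mu_\infty(x)}=\int_0^{D(x)+\delta}e^{-t\sqrt\beta}\,w(t,x)\,dt-(1+o(1))\,U(\log Y_\beta(x)). \tag{1.15}
$$

*In particular, uniformly on compact subsets of the interior of $\Sigma$, the integral exceeds the left-hand side by*

$$
(A+o(1))\,Y_\beta(x)=\exp\big(-\sqrt\beta\,(D(x)+o(1))\big). \tag{1.16}
$$

This exponential accuracy does not require analyticity. When $V$ is analytic, the integral in (1.15) is determined by the numbers $\phi_k(x)$ alone.

**Theorem 2.** *Assume in addition that $V$ is real-analytic in $\Omega$, and let $x\in\Omega$. Then (1.9) converges for small $t$, and $w(\cdot,x)$ is its real-analytic continuation to the whole interval $[0,D_\Omega(x))$.*

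The last result shows that a summation procedure is needed even for very simple potentials.

**Theorem 3.** *Let $V$ be a real polynomial and $q=\Delta V$. Assume that either*

*(i) $q$ is nonconstant and positive on $\mathbb R^d$, or*

*(ii) $d=2$ and $q$ is not of the form $|f(x_1+ix_2)|^2$ with $f$ a complex polynomial.*

*Then, for almost every $x$ with $q(x)>0$,*

$$
0<\limsup_{k\to\infty}\Big(\frac{|\phi_k(x)|}{(2k)!}\Big)^{1/k}<\infty. \tag{1.17}
$$

*At such points, (1.5) diverges for every $\beta$.*

Case (i) contains every uniformly convex polynomial that is not quadratic. If $q=|f(x_1+ix_2)|^2$, then $K=0$ and all the $\phi_k$ vanish, so (ii) is a complete classification in the plane. In dimension $d\ge3$, when $q$ has real zeros, we only obtain the sufficient condition of Proposition 6.2.

**Remark 1.1.** For $d=2$ and $V=|x|^2/2$, we have $w=0$ and $Y_\beta(x)=I_0(\sqrt{2\beta}|x|)/I_0(\sqrt{2\beta})$, with $I_0$ the modified Bessel function. Hence

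$$
1-\pi\mu_\beta(0)\sim A\sqrt{2\pi}\,(2\beta)^{1/4}e^{-\sqrt{2\beta}}.
$$

**Remark 1.2.** Under the assumptions of Theorem 2, the function $\beta\mapsto\mu_\beta(x)$ at one interior point determines $D(x)$. It determines the $\phi_k(x)$, hence $w(\cdot,x)$. By Theorem 1, $D(x)$ is then the supremum of the $T$ for which

$$
\log\frac{\mu_\beta(x)}{\mu_\infty(x)}-\int_0^Te^{-t\sqrt\beta}w(t,x)\,dt=O(e^{-T\sqrt\beta}).
$$

Section 2 contains first properties of the formal series. In Section 3 we construct an exact solution of (1.7) that ignores the free boundary, and obtain $w$ from it. Section 4 compares this solution with $\mu_\beta$ and completes the proof of Theorem 1. Theorems 2 and 3 are proved in Sections 5 and 6.

## 2. The formal expansion and first properties

Constants $C,c>0$ may change from line to line and never depend on $\beta$. We write $\beta=\lambda^2$, allow $\lambda$ to be complex, and set

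$$
S_N:=\sum_{k=1}^N\phi_k\lambda^{-2k},\qquad r_N:=\lambda^2(e^{S_N}-1)-LS_N-K. \tag{2.1}
$$

By (1.8), $r_N$ is an entire function of $\varepsilon=\lambda^{-2}$ vanishing to order at least $N$ at $0$.

**Lemma 2.1.** *Let $q$ be positive and real-analytic near a compact set $B$. There are constants $C,C_0\ge1$, independent of $k$ and $N$, such that on $B$*

$$
|\phi_k|+|L\phi_k|\le C^kk!^2, \tag{2.2}
$$

*and, for $|\lambda|\ge C_0N$,*

$$
|S_N|\le C|\lambda|^{-2},\qquad|r_N|\le C(C_0N/|\lambda|)^{2N}. \tag{2.3}
$$

*Proof.* We use Nagumo norms, as in the theory of ordinary differential equations [CRSS]. By compactness it suffices to prove (2.2) near the center of a small polydisc in which $1/q$ and $K$ are holomorphic and bounded. Let $\varrho\le1$ be the distance to its boundary in the maximum norm, and set $\|f\|_k:=k!^{-2}\sup\varrho^{2k}|f|$. Then

$$
\|fg\|_{k+l}\le\|f\|_k\|g\|_l,\qquad\|Lf\|_{k+1}\le C\|f\|_k,\qquad\|K\|_1\le C.
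$$

The second inequality is Cauchy's estimate on discs of radius $\varrho/(k+1)$, together with $(1+1/k)^{2k}\le e^2$.

By (1.8) and induction, $\|\phi_k\|_k\le b_k$, where $b=\sum_{k\ge1}b_k\varepsilon^k$ solves

$$
b=-\log\big(1-C\varepsilon(1+b)\big).
$$

The implicit function theorem shows that $b$ has a positive radius of convergence. This proves (2.2).

For $k\le N$ we have $k!^2\le N^{2(k-1)}$. So if $C_0$ is large and $|\varepsilon|\le(C_0N)^{-2}$, summing a geometric series gives $|S_N|+|LS_N|\le C|\varepsilon|$. Hence $|r_N|\le C$ on this disc, and the Schwarz lemma gives (2.3). ∎

At fixed temperature, the iteration (1.4) may break down after finitely many steps.

**Proposition 2.2.** *Suppose that $\Delta V=a(1-|x|^2)$ near the origin, with $a>0$. For every $\beta>0$ there is $k\le\lceil e\sqrt{a\beta}\rceil$ such that $f_k(0)\le0$.*

This is compatible with (A1)–(A3). Take $V$ smooth and radial, with $\Delta V$ positive everywhere and constant outside a compact set. Then $\Sigma$ is a ball centered at $0$.

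*Proof.* Write $\mathsf c_df_k=a(1-G_k)$. Near the origin, $G_0=|x|^2$ and

$$
G_{k+1}=|x|^2+(a\beta)^{-1}\Delta\big(-\log(1-G_k)\big).
$$

As long as $G_j(0)<1$, all Taylor coefficients of $G_j$ are nonnegative, and those of $-\log(1-G_j)$ dominate them. So if $f_j(0)>0$ for all $j<k$, then

$$
G_k(0)\ge(a\beta)^{-k}\Delta^k\big(-\log(1-|x|^2)\big)(0)\ge\frac{(2k)!}{k(a\beta)^k}\ge\Big(\frac{k^2}{e^2a\beta}\Big)^k.
$$

The right-hand side is at least $1$ for $k=\lceil e\sqrt{a\beta}\rceil$. ∎

## 3. The bulk solution and the wave equation

In Sections 3–5 we modify $q$ outside a neighborhood of $\overline\Omega$, so that it is smooth, positive and equal to $1$ outside a compact set. Then $K$ and the $\phi_k$ belong to $C_c^\infty(\mathbb R^d)$. We write $\operatorname{dist}_q$ for the distance of the metric $q|dx|^2$.

**Proposition 3.1.** *Let $s>d/2+2$ be an even integer. There is $\lambda_s\ge1$ such that, for $\operatorname{Re}\lambda\ge\lambda_s$, the equation $\lambda^2(e^\Phi-1)-L\Phi=K$ has a solution $\Phi_\lambda\in H^s(\mathbb R^d)$ with the following properties. It is holomorphic in $\lambda$, real for real $\lambda$, independent of $s$, and for every $N\ge1$*

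$$
\|\Phi_\lambda\|_{H^s}\le C_s|\lambda|^{-2},\qquad\|\Phi_\lambda-S_N\|_{H^s}\le C_{s,N}|\lambda|^{-2N-1}. \tag{3.1}
$$

*Proof.* The operator $-L$ is self-adjoint and nonnegative on $L^2(q\,dx)$, and $\|(1-L)^{s/2}\cdot\|_{L^2}$ is an equivalent norm on $H^s$. For $\omega\ge0$ and $\operatorname{Re}\lambda>0$ we have $|\lambda^2+\omega|=|\lambda||\lambda+\omega/\lambda|\ge|\lambda|\operatorname{Re}\lambda$. Hence $R_\lambda:=(\lambda^2-L)^{-1}$ satisfies

$$
\|R_\lambda\|_{H^s\to H^s}\le\frac{C}{|\lambda|\operatorname{Re}\lambda}.
$$

Since $R_\lambda K=\lambda^{-2}(K+R_\lambda LK)$, there is $M>\|K\|_{H^s}$ such that $\|R_\lambda K\|_{H^s}\le M|\lambda|^{-2}$ for $\operatorname{Re}\lambda\ge1$.

We look for a fixed point of

$$
\mathcal T(\Phi):=R_\lambda K-\lambda^2R_\lambda(e^\Phi-1-\Phi).
$$

Because $H^s$ is an algebra, the Lipschitz constant of $\mathcal T$ on the ball of radius $2M|\lambda|^{-2}$ is at most $C/(|\lambda|\operatorname{Re}\lambda)$. For $\operatorname{Re}\lambda$ large this is at most $1/2$, and $\mathcal T$ preserves the ball. The iterates $\mathcal T^n(0)$ are holomorphic in $\lambda$, real for real $\lambda$ and independent of $s$. Their limit $\Phi_\lambda$ has the same properties.

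Finally, $S_N=\mathcal T(S_N)+R_\lambda r_N$, and $S_N$ lies in the ball when $|\lambda|$ is large in terms of $N$. In that case

$$
\|\Phi_\lambda-S_N\|_{H^s}\le2\|R_\lambda r_N\|_{H^s}\le C_{s,N}|\lambda|^{-2N-1}.
$$

For the remaining bounded set of $\lambda$ it suffices to increase $C_{s,N}$. ∎

For $\sigma$ large, define

$$
w(t,\cdot):=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=\sigma}e^{\lambda t}\Phi_\lambda\,d\lambda.
$$

**Proposition 3.2.** *The function $w$ is smooth on $[0,\infty)\times\mathbb R^d$ and has Taylor series (1.9). Its restriction to $\mathcal C$ is the only smooth solution of (1.10).*

*Proof. Step 1: existence.* By (3.1) and Cauchy's theorem, $w$ is independent of $\sigma$ and vanishes for $t\le0$. It is real, and its Laplace transform is $\Phi_\lambda$.

Let $w_N$ be the sum of the first $N$ terms of (1.9), whose Laplace transform is $S_N$. For $t\ge0$ and $n\le2N-1$,

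$$
\partial_t^n(w-w_N)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=\sigma}\lambda^ne^{\lambda t}(\Phi_\lambda-S_N)\,d\lambda. \tag{3.2}
$$

This integral converges absolutely in $H^s$ and vanishes at $t=0$. Since $N$ and $s$ are arbitrary, $w$ is smooth with Taylor series (1.9), and each of its derivatives grows at most exponentially in $t$.

As $w(0,\cdot)=0$, we have $\partial_t^2(w^{*n})=\partial_tw*\partial_tw*w^{*(n-2)}$, the last factor being absent for $n=2$. This is bounded by $C^ne^{\sigma t}t^{n-1}/(n-1)!$. We may therefore take the Laplace transform of the left-hand side of (1.10) term by term. The result is $\lambda^2(e^{\Phi_\lambda}-1)-L\Phi_\lambda-K=0$, so (1.10) holds.

*Step 2: uniqueness.* Let $\tilde w$ be another smooth solution in $\mathcal C$, and let $z=w-\tilde w$. For $n\ge2$,

$$
w^{*n}-\tilde w^{*n}=z*p_n,\qquad p_n:=\sum_{j=0}^{n-1}w^{*j}*\tilde w^{*(n-1-j)}.
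$$

Both $z$ and $p_n$ vanish at $t=0$. Hence $\partial_t^2z-Lz=-J*\partial_tz$, where $J=\sum_{n\ge2}\partial_tp_n/n!$ is locally bounded in $\mathcal C$.

Fix $x_0\in\Omega$ and $T<D_\Omega(x_0)$, and set

$$
\chi:=(T-t-\operatorname{dist}_q(x,x_0))_+,\qquad E(t):=\int\chi\,\big(q(\partial_tz)^2+|\nabla z|^2\big)\,dx.
$$

Since $|\nabla\chi|\le-\sqrt q\,\partial_t\chi$ almost everywhere, the terms of $E'$ containing derivatives of $\chi$ have a nonpositive sum. Since $\chi$ is nonincreasing in time,

$$
E'(t)\le2\int\chi q\,|\partial_tz|\,|J*\partial_tz|\le CE(t)^{1/2}\int_0^tE(s)^{1/2}\,ds.
$$

As $E(0)=0$, Gronwall's lemma gives $E=0$. Hence $z=0$. ∎

Since $|w(t,x)|\le Ce^{\sigma t}$, we also have, for large real $\lambda$ and $T$ in a bounded set,

$$
\Big|\Phi_\lambda(x)-\int_0^Te^{-\lambda t}w(t,x)\,dt\Big|\le Ce^{-\lambda T}. \tag{3.3}
$$

## 4. The edge profile and barrier argument

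Write $\Phi=\Phi_{\sqrt\beta}$ and $v_\beta:=\Phi-\log(\mathsf c_d\mu_\beta/q)$. By (1.6), (1.7) and (3.1), we have in $\Omega$

$$
\Delta v_\beta=\beta qe^\Phi(1-e^{-v_\beta}),\qquad|v_\beta-\beta\zeta|\le C,\qquad|\Phi|\le C/\beta. \tag{4.1}
$$

### 4.1. The boundary layer

We first check the properties of $U$. Let $F(u)=u-1+e^{-u}$. The increasing solutions of $U''=1-e^{-U}$ with $U(-\infty)=0$ satisfy $U'=\sqrt{2F(U)}$, so they are the translates of a single function. Since $(s-U')'=e^{-U}$ is integrable at $+\infty$, exactly one translate satisfies (1.13). For this translate,

$$
U'(s)-s=\int_s^\infty e^{-U(s')}\,ds'=\int_{U(s)}^\infty\frac{e^{-u}}{\sqrt{2F(u)}}\,du.
$$

The first equality shows that $U(s)-s_+^2/2$ is bounded. In the second, let $s\to-\infty$ and use $\int_\eta^\infty e^{-u}\,du/u=-\log\eta-\gamma+o(1)$ as $\eta\to0$. This gives $\log U(s)-s\to\log A$, with $A$ as in (1.14).

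We extend $Y_\beta$ by $1$ outside $\Sigma$.

**Lemma 4.1.** *Let $\beta_j\to\infty$ and $y_j\in\partial\Sigma$. Let $O_j$ be a rotation sending $e_d$ to the outer normal at $y_j$, and let $X_j(x):=y_j+(\beta_jq(y_j))^{-1/2}O_jx$. Then, locally uniformly in $\mathbb R^d$,*

$$
v_{\beta_j}\circ X_j\to U(x_d),\qquad Y_{\beta_j}\circ X_j\to\min(e^{x_d},1).
$$

*Proof.* It suffices to prove this along a subsequence of any given subsequence. By (A2), the sets $X_j^{-1}(\Sigma)$ converge locally to $\{x_d\le0\}$, with uniformly $C^{1,1}$ boundaries.

*Step 1: the limit of $\zeta$.* The functions $\beta_j\zeta\circ X_j$ are nonnegative and vanish at $0$. Their Laplacians are bounded, since $\Delta\zeta=q\mathbf 1_{\Sigma^c}$ in $\Omega$. By Harnack's inequality and interior estimates, a subsequence converges locally uniformly. The limit $Z$ satisfies $\Delta Z=\mathbf 1_{\{x_d>0\}}$ and vanishes on $\{x_d<0\}$. So $Z-(x_d)_+^2/2$ is harmonic and vanishes on a half-space, hence everywhere.

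*Step 2: the limit of $v_\beta$.* By (4.1) and Step 1, a subsequence of $v_{\beta_j}\circ X_j$ converges locally uniformly to a solution of $\Delta v=1-e^{-v}$ such that $h:=v-U(x_d)$ is bounded. We have $\Delta h=a(x)h$, where $a>0$ everywhere and $a\ge c^2>0$ on $\{x_d<0\}$. Hence $\Delta|h|\ge a|h|$.

Let $M=\sup|h|$. The maximum principle for bounded subsolutions in a half-space gives $|h|\le Me^{cx_d}$ on $\{x_d<0\}$. Applied to the subharmonic function $|h|$ on $\{x_d>-1\}$, it then gives $|h|\le Me^{-c}$ there as well. Thus $M=0$.

*Step 3: the limit of $Y_\beta$.* The functions $Y_{\beta_j}\circ X_j$ are bounded, and equicontinuous by interior and boundary estimates. Any limit is bounded, equals $1$ on $\{x_d\ge0\}$, and solves $\Delta Y=Y$ in $\{x_d<0\}$. It is therefore $\min(e^{x_d},1)$. ∎

### 4.2. Proof of Theorem 1

The statements about $w$ are Proposition 3.2. By (3.3) and (1.12), replacing $\Phi$ by the integral in (1.15) makes an error $O(e^{-\sqrt\beta(D+\delta)})=o(Y_\beta)$, uniformly on $\Sigma$. Moreover, $U(\log y)\ge cy$ for $0<y\le1$. So it remains to prove that

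$$
\frac{v_\beta}{U(\log Y_\beta)}\to1\quad\text{uniformly on }\Sigma. \tag{4.2}
$$

*Step 1: removing the factor $e^\Phi$.* Let $\tilde Y$ solve $\Delta\tilde Y=\beta qe^\Phi\tilde Y$ inside $\Sigma$, with $\tilde Y=1$ on $\partial\Sigma$. Choose $p=1+C/\beta$ such that $p^{-1}\le e^\Phi\le p$. Then $Y_\beta^p$ is a subsolution of the equation of $\tilde Y$, and $\tilde Y^p$ is a subsolution of (1.11). Hence

$$
Y_\beta^p\le\tilde Y\le Y_\beta^{1/p}.
$$

Since $|\log Y_\beta|\le C\sqrt\beta$, it follows that $\tilde Y/Y_\beta\to1$ uniformly.

*Step 2: near the boundary.* Fix $R>0$ and let

$$
\Sigma_R:=\{x\in\Sigma:\sqrt{\beta q(x)}\operatorname{dist}(x,\partial\Sigma)>R\}.
$$

Applying Lemma 4.1 at nearest boundary points shows that (4.2) holds uniformly on $\Sigma\setminus\Sigma_R$. It also shows that $v_\beta\to U(-R)$ and $\tilde Y\to e^{-R}$ uniformly on $\partial\Sigma_R$.

*Step 3: barriers in the interior.* Choose constants

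$$
0<a<e^RU(-R),\qquad b>e^R\big(e^{U(-R)}-1\big),
$$

and set $\underline v=a\tilde Y$ and $\overline v=\log(1+b\tilde Y)$. Then

$$
\Delta\underline v=\beta qe^\Phi\underline v\ge\beta qe^\Phi(1-e^{-\underline v}),\qquad
\Delta\overline v\le\beta qe^\Phi\frac{b\tilde Y}{1+b\tilde Y}=\beta qe^\Phi(1-e^{-\overline v}).
$$

For large $\beta$, Step 2 gives $\underline v\le v_\beta\le\overline v$ on $\partial\Sigma_R$. The nonlinearity is increasing, so the comparison principle yields

$$
a\tilde Y\le v_\beta\le b\tilde Y\quad\text{in }\Sigma_R.
$$

The maximum principle also gives $Y_\beta\le2e^{-R}$ in $\Sigma_R$.

For large $R$, both $a$ and $b$ can be taken arbitrarily close to $A$, and $U(\log y)/y$ is arbitrarily close to $A$ for $y\le2e^{-R}$. Letting $\beta\to\infty$ and then $R\to\infty$ proves (4.2), hence (1.15). Finally, (1.16) follows from (1.12) and $U(s)\sim Ae^s$. ∎

## 5. Weighted estimates and analytic continuation

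We now assume that $V$ is analytic in $\Omega$, and fix $x_0\in\Omega$. The modified function $q$ need not be analytic outside $\Omega$. We control the effect of this at $x_0$ by an estimate of Agmon type [Ag] with complex spectral parameter.

**Lemma 5.1.** *Let $0<T<D_\Omega(x_0)$. There are $C,C_0\ge1$ such that, for all $N\ge1$ and $\operatorname{Re}\lambda\ge C_0N$,*

$$
|(\Phi_\lambda-S_N)(x_0)|\le C|\lambda|^d\Big(\big(C_0N/|\lambda|\big)^{2N}+e^{-T\operatorname{Re}\lambda}\Big). \tag{5.1}
$$

*Proof.* Choose $\theta\in(0,1)$ such that $T/\theta<D_\Omega(x_0)$. Apply Lemma 2.1 on $B=\{\operatorname{dist}_q(\cdot,x_0)\le T/\theta\}$. We are free to increase $C_0$.

On $B$, the function $\psi=\Phi_\lambda-S_N$ solves

$$
(\lambda^2+W)q\psi-\Delta\psi=-qr_N,\qquad W:=\lambda^2\int_0^1\big(e^{u\Phi_\lambda+(1-u)S_N}-1\big)\,du.
$$

By (2.3) and (3.1), $W$ and $\psi$ are bounded on $B$ independently of $N$ and $\lambda$.

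Set $\sigma=\operatorname{Re}\lambda$, $\kappa=e^{-T\sigma}$ and

$$
\omega:=\big(e^{-\theta\sigma\operatorname{dist}_q(\cdot,x_0)}-\kappa\big)_+.
$$

This function is Lipschitz, supported in $B$, and satisfies

$$
|\nabla\omega|^2\le\theta^2\sigma^2q(\omega+\kappa)^2\le\sigma^2q(\theta\omega^2+C\kappa^2).
$$

Multiply the equation by $\bar\lambda\omega^2\bar\psi$, integrate and take real parts:

$$
\sigma\int\omega^2\big(|\lambda|^2q|\psi|^2+|\nabla\psi|^2\big)\le2|\lambda|\int\omega|\nabla\omega||\psi||\nabla\psi|+C|\lambda|\int\omega^2\big(|\psi|^2+|r_N|^2\big).
$$

The first term on the right is at most $\sigma\int\omega^2|\nabla\psi|^2+\sigma^{-1}|\lambda|^2\int|\nabla\omega|^2|\psi|^2$. Therefore

$$
(1-\theta)\int q\omega^2|\psi|^2\le C\kappa^2+\frac C{\sigma|\lambda|}\int\omega^2\big(|\psi|^2+|r_N|^2\big).
$$

For $C_0$ large, this gives $\|\omega\psi\|_{L^2}\le C(\kappa+\sup_B|r_N|)$.

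On the Euclidean ball of center $x_0$ and radius $1/|\lambda|$, we have $\omega\ge c$. After rescaling this ball to unit size, the equation for $\psi$ has bounded coefficients. The interior $L^2$–$L^\infty$ estimate gives

$$
|\psi(x_0)|\le C|\lambda|^{d/2}\big(\kappa+\sup_B|r_N|\big),
$$

and (2.3) concludes the proof. ∎

*Proof of Theorem 2.* Fix $0<T'<T<D_\Omega(x_0)$. By Proposition 3.2, it suffices to show that

$$
|\partial_t^nw(t,x_0)|\le C^nn!\qquad\text{for }n\ge1\text{ and }0\le t\le T'. \tag{5.2}
$$

Set $m=(n+d+2)/(T-T')$ and $N=Mn$. Here the integer $M$ is independent of $n$ and so large that

$$
N\ge m,\qquad2N\ge n+d+2+mT'.
$$

In (3.2), evaluated at $x_0$, we move the contour to the curve

$$
\lambda=C_0N+m\log\rho+i\tau,\qquad\rho:=1+|\tau|/N,\quad\tau\in\mathbb R.
$$

This is legitimate by (3.1). Indeed, the horizontal segment joining the two contours at height $\tau$ has length $O_N(\log|\tau|)$, and the integrand on it is $O_N(|\tau|^{n+mT'-2N-1})$.

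On the new contour, $N\rho/2\le|\lambda|\le CN\rho$ and $|d\lambda|\le2\,d\tau$. By (5.1), the integrand is at most

$$
(CN\rho)^{n+d}\Big(e^{C_0NT'}\rho^{mT'}(2C_0/\rho)^{2N}+\rho^{-m(T-T')}\Big)\le C^NN^{n+d}\rho^{-2}.
$$

Integrating and using $N=Mn$, we find

$$
|\partial_t^n(w-w_N)(t,x_0)|\le C^NN^{n+d+1}\le C^nn!.
$$

By (2.2), the polynomial $w_N(\cdot,x_0)$ is bounded by $C^N$ on the complex disc of radius $T'+1$. Cauchy's estimate gives $|\partial_t^nw_N(t,x_0)|\le C^Nn!$, and (5.2) follows. ∎

## 6. Complex zeros and divergence

In this section $q=\Delta V$ is a real polynomial, positive somewhere, which we view as a function on $\mathbb C^d$. The dot denotes the complex bilinear product.

We call $z_0\in\mathbb C^d$ a *noncharacteristic zero* if the lowest-order homogeneous part of $v\mapsto q(z_0+v)$ has the form

$$
q_0(v)=a(\xi\cdot v)^m,\qquad a\ne0,\quad m\ge1,\quad\xi\cdot\xi\ne0. \tag{6.1}
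$$

At any zero $z_0$ of order $m$, we set $q_s(v):=s^{-m}q(z_0+sv)$. This is a polynomial in $(s,v)$, and its value at $s=0$ is the lowest-order part $q_0$.

### 6.1. A preliminary lemma

**Lemma 6.1.** *Under either assumption of Theorem 3, $q$ has a noncharacteristic zero.*

*Proof. Case (i).* Minimize

$$
\Lambda(z):=|\operatorname{Im}z|+\tfrac12\sqrt{1+|\operatorname{Re}z|^2}
$$

over the nonempty closed set $\{q=0\}\subset\mathbb C^d$. A minimizer $z_0$ exists and is not real, so $\Lambda$ is smooth near $z_0$. Its differential there is $v\mapsto\operatorname{Re}(\xi\cdot v)$, where $|\operatorname{Re}\xi|<1/2$ and $|\operatorname{Im}\xi|=1$. In particular, $\operatorname{Re}(\xi\cdot\xi)<0$.

Suppose that $q_0(v)=0$. By Hurwitz's theorem there are zeros $v_s$ of $q_s$ tending to $v$ as $s\downarrow0$. Then $\Lambda(z_0+sv_s)\ge\Lambda(z_0)$, so $\operatorname{Re}(\xi\cdot v)\ge0$. The same holds for every complex multiple of $v$, whence $\xi\cdot v=0$. By the Nullstellensatz, $q_0$ divides a power of $\xi\cdot v$, which is (6.1).

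*Case (ii).* Suppose that an irreducible complex factor $P$ of $q$ does not divide $\nabla P\cdot\nabla P$. By the Nullstellensatz, there is a zero of $P$ at which neither $\nabla P\cdot\nabla P$ nor any other irreducible factor of $q$ vanishes. This zero is noncharacteristic.

Otherwise, use the independent variables $z=x_1+ix_2$ and $z'=x_1-ix_2$. Each irreducible factor $P$ divides $\nabla P\cdot\nabla P=4\,\partial_zP\,\partial_{z'}P$. It thus divides one of the two derivatives, which must vanish by degree. So $q$ is a product of factors depending only on $z$ or only on $z'$. Since $q$ is real and positive somewhere, unique factorization gives $q=|f(z)|^2$ on $\mathbb R^2$, which was excluded. ∎

### 6.2. Proof of Theorem 3

We have $k!^2\le(2k)!\le4^kk!^2$, so the upper bound in (1.17) is Lemma 2.1. Also, if $e^{\hat\phi(x)}$ has a positive radius of convergence, then so does $\hat\phi(x)$. In view of Lemma 6.1, the following proposition therefore completes the proof.

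**Proposition 6.2.** *If $q$ has a noncharacteristic zero, then $\limsup_k(|\phi_k(x)|/k!^2)^{1/k}>0$ for almost every $x$ with $q(x)>0$.*

*Proof.* By (1.8), $\phi_k$ is a universal polynomial in $1/q$ and the derivatives of $q$. We write it $\phi_k[q]$. It makes sense for complex $q$, away from the zeros.

*Step 1: the model problem.* Let $q_0$ be as in (6.1), normalized so that $\xi\cdot\xi=1$. Set $\tau=\varepsilon a^{-1}(\xi\cdot v)^{-m-2}$. For $q_0$, a direct computation gives

$$
\varepsilon K=-m\tau,\qquad\varepsilon L\tau^k=a_k\tau^{k+1},\qquad a_k:=(m+2)k\big((m+2)k+1\big).
$$

By (1.8), $\hat\phi[q_0]=-\sum_{k\ge1}g_k\tau^k$, where

$$
\sum_{k\ge1}g_k\tau^k=-\log\Big(1-m\tau-\sum_{k\ge1}a_kg_k\tau^{k+1}\Big).
$$

The series of $-\log(1-y)$ has positive coefficients, so no cancellation occurs. By induction, $g_1=m$ and $g_{k+1}\ge a_kg_k\ge(k+1)^2g_k$. Thus $g_k\ge k!^2$.

*Step 2: from the model to $q$.* Fix $v$ with $\xi\cdot v\ne0$, and $s_0>0$ such that $q_s(v)\ne0$ for $|s|\le s_0$. Scaling in (1.8) gives, for $0<|s|\le s_0$,

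$$
\phi_k[q_s](v)=s^{(m+2)k}\phi_k[q](z_0+sv).
$$

The left-hand side is holomorphic in $s$ on the whole disc $|s|\le s_0$. Let $\mathcal K=\{z_0+sv:|s|=s_0\}$, a circle on which $q$ does not vanish. The maximum modulus principle and Step 1 give

$$
\sup_{\mathcal K}|\phi_k|\ge c^kk!^2. \tag{6.2}
$$

*Step 3: return to real points.* We spread the divergence by a polynomial inequality, in the spirit of Pérez-Marco [PM].

Let $\mathcal R_k$ be the space of functions $P/q^{3k}$, with $P$ a polynomial of degree at most $3k\deg q$. Then $K\in\mathcal R_1$, $L\mathcal R_k\subset\mathcal R_{k+1}$ and $\mathcal R_k\mathcal R_l\subset\mathcal R_{k+l}$. Hence $\phi_k\in\mathcal R_k$.

If $E\subset\mathbb R^d$ is bounded and has positive measure, there is $C=C(E,\mathcal K)$ such that every real polynomial $P$ satisfies

$$
\sup_{\mathcal K}|P|\le C^{\deg P}\sup_E|P|.
$$

This is the Remez inequality of [BG], which passes from $E$ to a cube, followed by Bernstein's growth estimate in each variable. Take $E\subset\{q>0\}$ and $P=q^{3k}\phi_k$. With (6.2), we obtain

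$$
\sup_E|\phi_k|\ge c_E^kk!^2\quad\text{for all }k\ge1. \tag{6.3}
$$

Suppose that $(|\phi_k|/k!^2)^{1/k}\to0$ on a subset of $\{q>0\}$ of positive measure. By Egorov's theorem, the convergence is uniform on some bounded set $E$ of positive measure. This contradicts (6.3). ∎

**Remark 6.3.** If $K$ is constant, then $e^{\hat\phi}=1+\varepsilon K$ and the expansion terminates. Outside the polynomial class, it can also converge in a ball with $K$ nonconstant.

To see this, let $\mathcal A$ be the Banach algebra of real series $u=\sum_{k\ge0}u_k\varepsilon^k$ with norm $\sum|u_k|r^k$. The shift $\mathcal Su=(u-u_0)/\varepsilon$ has norm $1/r$. For large $r$, the contraction principle in $C(\overline{B_1};\mathcal A)$ solves

$$
\Delta u=\mathcal S(e^u)\ \text{ in }B_1,\qquad u=(\varepsilon/r)^2\ \text{ on }\partial B_1,
$$

and the $u_k$ are smooth in $B_1$ by elliptic regularity. With $q=e^{u_0}$, the equation reads $\varepsilon\Delta u=e^u-q$. Hence $\hat\phi=u-u_0$ converges for $|\varepsilon|\le r$. The function $K=u_1$ vanishes on $\partial B_1$. It does not vanish identically, since $u_2=LK-K^2/2$ has boundary value $r^{-2}$.
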